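# Learning Structured Outputs in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Large margin methods learn to predict sequences, trees and other structures while touching the output space only through a decoder, a routine that maximizes a linear score. Their running times depend on numerical properties of the data, such as the margin, the size of the features, or their bit length. This paper shows that this dependence can be removed. Suppose that outputs are described by $m$ integer part counts, that parts carry arbitrary $d$-dimensional features, and that labels maximize an unknown linear score. We give a learner that, from $n$ examples, predicts a suboptimal output with probability $O(dm\log^3 n/n)$. Its number of arithmetic operations and decoder calls is polynomial in $n$, $d$, $m$ and the logarithm of the largest count. It needs no margin and no compact description of the output space. For feature maps without parts, we obtain the nearly optimal rate $O(d\log^3 n/n)$ at a cost polynomial in the logarithm of an affine-invariant relative margin. We prove that this remaining dependence is necessary. Both learners extend to non-separable data.

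## 1. Introduction

We study the problem of learning a map from inputs $\mathbf x$ to structured outputs $\mathbf y$, when the correct output maximizes an unknown score $\langle\mathbf w,\Psi(\mathbf x,\mathbf y)\rangle$. Every example imposes one linear constraint on $\mathbf w$ for each competing output. These constraints are far too many to list, and the learner reaches them only through a decoder. The basic question is whether an efficient decoder is all that efficient learning requires.

Tsochantaridis et al. (2005) gave the standard answer. Their cutting plane algorithm treats the decoder as a black box, and the number of constraints it generates does not depend on the number of outputs. The bound is, however, polynomial in the radius of the features, the regularization constant and the inverse precision. Each application therefore needs its own bound on the features, and a small margin makes the guarantee weak. Later algorithms improve the exponents (Joachims et al., 2009; Lacoste-Julien et al., 2013). The ellipsoid method makes the dependence logarithmic (Grötschel et al., 1988), and in separable problems it finds a solution with error $\tilde O(d/n)$ (Daniely and Shalev-Shwartz, 2014; see also Fatemi et al., 2026). None of these bounds is *strongly* polynomial, that is, independent of the numbers in the input.

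Strongly polynomial methods are known when the constraints are explicit. Diakonikolas et al. (2023) used Forster transforms to learn halfspaces, and Dadush and Ramachandran (2024) gave a deterministic algorithm for the transform. Linear programming itself has now been solved in strongly polynomial time (OpenAI, 2026; arXiv:2612.15390). That result already gives a learner whenever optimality of a label can be written as a small linear program, as it can for dynamic programming decoders (Martin et al., 1990; Taskar et al., 2005). A black box supplies no such program, and for some efficiently decodable structures none exists (Walter and Weltge, 2019).

For implicit constraints, Frank and Tardos (1987) remove the dependence on the objective, whereas our features enter the constraint matrix. Parametric search is polynomial only in fixed dimension (Norton et al., 1992). The exact oracle algorithm of Dadush et al. (2026) depends on a condition number of the constraints.

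We give what are, to our knowledge, the first strongly polynomial learners in the black-box setting.

- If outputs have integer parts, learning requires no margin and no bound on the features (Theorem 11). Every polynomial-time decoder for part scores thus yields a strongly polynomial learner.
- For an arbitrary feature map, the only numerical quantity that matters is the logarithm of a *relative* margin (Theorem 9). This margin is unchanged by linear changes of coordinates and by rescaling individual examples.
- Without parts, a dependence on the relative margin is unavoidable, even in two dimensions (Theorem 13).

Several ingredients are borrowed. Diakonikolas et al. (2021, 2023) repeatedly apply a Forster transform and settle the examples that receive large scores. Hopkins et al. (2020), in work on point location, balance the number of dimensions learned against the fraction of points settled. Frank and Tardos (1987) pass to faces by Diophantine approximation. The main new step is an algorithm that serves many implicit constraint systems at once, each at its own scale, while extracting only $\tilde O(d)$ bits from the labels.

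Our learners are improper. They keep the sample and process it together with the test input. We do not compute the support vector solution, or any single separating weight vector, in strongly polynomial time.

Section 2 describes the model. Section 3 develops the algorithm and proves the risk bounds. Section 4 treats particular output spaces, and Section 5 proves the lower bound.

## 2. Scale-Free Learning with Joint Feature Maps

Each input $\mathbf x$ has a finite set $\mathcal Y(\mathbf x)$ of outputs, scored by
$$F(\mathbf x,\mathbf y;\mathbf w)=\langle\mathbf w,\Psi(\mathbf x,\mathbf y)\rangle,\qquad \Psi(\mathbf x,\mathbf y)\in\mathbb Q^d .$$
The learner receives $n\ge2$ independent examples from an arbitrary distribution. Error probabilities are taken over the sample, an independent test example, and the learner's coins. Decoders are deterministic and return an output together with its features.

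### 2.1 Model of Computation

We use the arithmetic model of Grötschel et al. (1988, Section 1.3) and Diakonikolas et al. (2023). A randomized algorithm is *strongly polynomial in* a list of parameters if two conditions hold. First, its expected number of arithmetic operations, comparisons and decoder calls is polynomial in those parameters alone. Second, all numbers it handles have length polynomial in those parameters and the bit length of the features. The cost of a learner covers training and one prediction.

Gaussian elimination is strongly polynomial. Rounding a number of magnitude at most $2^s$ to $s$ binary places takes $O(s)$ operations, by bisection.

### 2.2 Two Kinds of Feature Maps

#### 2.2.1 OUTPUTS WITH INTEGER PARTS

Most structured models have the form
$$\Psi(\mathbf x,\mathbf y)=A(\mathbf x)\,\phi(\mathbf x,\mathbf y),\qquad \phi(\mathbf x,\mathbf y)\in\mathbb Z^m,\quad \|\phi(\mathbf x,\mathbf y)\|_\infty\le M, \tag{1}$$
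where $M$ is a positive integer and $A(\mathbf x)$ is a known but arbitrary $d\times m$ matrix. In parsing, $\phi$ records which rules are applied to which spans, and each column of $A(\mathbf x)$ holds the features of one such application. A *part decoder* takes $\mathbf x$ and $\mathbf p\in\mathbb Z^m$, and returns a maximizer of $\langle\mathbf p,\phi(\mathbf x,\mathbf y)\rangle$ with its part counts.

We call the data separable if some $\mathbf w^*\in\mathbb R^d$ satisfies, almost surely,
$$\mathbf y\in\operatorname*{argmax}_{\mathbf y'\in\mathcal Y(\mathbf x)}F(\mathbf x,\mathbf y';\mathbf w^*). \tag{2}$$
Ties are allowed. A prediction is *wrong* if it is not one of these maximizers.

#### 2.2.2 GENERAL FEATURE MAPS: RELATIVE MARGIN

Now let $\Psi$ be arbitrary. A label consists of an output $\mathbf y$ and a set $\mathcal W\subseteq\mathcal Y(\mathbf x)$ of *wrong* outputs. A *weight decoder* maximizes $F(\mathbf x,\cdot\,;\mathbf w)$ over $\mathcal Y(\mathbf x)$ and, for a labeled example, also over $\mathcal W$.

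For the zero-one loss, $\mathcal W=\mathcal Y(\mathbf x)\setminus\{\mathbf y\}$, and it suffices to find the two best outputs. This is the decoder that Tsochantaridis et al. (2005) require for that loss.

Write
$$\operatorname{osc}(\mathbf x;\mathbf w)=\max_{\mathbf y}F(\mathbf x,\mathbf y;\mathbf w)-\min_{\mathbf y}F(\mathbf x,\mathbf y;\mathbf w).$$
We say that $\mathbf w^*$ has *relative margin* $\rho\in(0,1)$ if, almost surely,
$$F(\mathbf x,\mathbf y;\mathbf w^*)-F(\mathbf x,\mathbf y';\mathbf w^*)>\rho\operatorname{osc}(\mathbf x;\mathbf w^*)\qquad\text{for all }\mathbf y'\in\mathcal W. \tag{3}$$

**Proposition 1** *The existence of a vector with relative margin $\rho$ is preserved when $\Psi$ is replaced by $\lambda(\mathbf x)T\Psi+\mathbf b(\mathbf x)$, for any invertible $T$, any $\lambda(\mathbf x)>0$ and any $\mathbf b(\mathbf x)$. If feature differences have norm at most $\bar R$, then a unit vector with ordinary margin $\gamma$ has every relative margin $\rho<\gamma/\bar R$.*

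**Proof** Replacing $\mathbf w^*$ by $T^{-\top}\mathbf w^*$ multiplies both sides of (3) by $\lambda(\mathbf x)$. The second claim follows from $\operatorname{osc}\le\bar R$. ■

The relative margin can exceed $\gamma/\bar R$ by any factor. For example, every strictly separable problem with two outputs has relative margin $1/2$.

### 2.3 From Pools to Predictors

A *pool procedure* is given $N$ examples and a set $\mathcal L\subseteq\{1,\dots,N\}$. It sees every input, but only the labels in $\mathcal L$. It may abandon some examples, and it predicts an output for each of the others. The abandoned set and the predictions form its *result*. The next lemma is a standard transductive counting argument (cf. Blum and Langford, 2003).

**Lemma 2** *Let $N$ be even. Suppose that, for almost every pool and almost every fixing of its coins, a procedure abandons at most $u$ examples, makes no wrong prediction on $\mathcal L$, and has at most $H$ distinct results as $\mathcal L$ varies. Then it yields a learner that uses $N-1$ examples and errs with probability at most $2(u+\log_2H+2)/N$.*

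**Proof** Add the test input to the sample, reveal the labels of the first $N/2$ training examples, shuffle the pool, and run the procedure. If the test input is abandoned, predict arbitrarily.

Condition on the shuffled pool, including all its labels, and on the coins of the procedure. Then $\mathcal L$ is a uniformly random half of the pool, and the test position is uniform in the other half.

The set $E$ of wrong predictions is disjoint from $\mathcal L$ and belongs to a fixed family of at most $H$ sets. A fixed set with at least $t$ elements misses $\mathcal L$ with probability at most $2^{-t}$. Hence
$$\mathbb E|E|\le\sum_{t\ge1}\min\{1,H2^{-t}\}\le\log_2H+2 .$$
Adding $u$ and dividing by $N/2$ gives the claim. ■

## 3. A Covering Algorithm for Implicit Constraints

Both learners rest on one abstract problem. There is a set $I\subseteq\{1,\dots,N\}$ of items. Item $i$ has a nonzero matrix $B_i$ with $d$ columns and at most $m$ rows. It also has a convex, positively homogeneous *violation function* $V_i:\mathbb R^d\to\mathbb R$ satisfying
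$$|V_i(\mathbf w)-V_i(\mathbf w')|\le D\,\|B_i(\mathbf w-\mathbf w')\|_\infty \tag{4}$$
for a positive integer $D$.

The algorithm knows every $B_i$. For $i\in\mathcal L$ only, it can evaluate $V_i(\mathbf w)$ to within $2^{-s}\|B_i\mathbf w\|_\infty$, at a cost that is strongly polynomial in $s$ and the size parameters.

Fix a tolerance $\eta$ such that $1/\eta$ is a positive integer. We want to give almost every item a vector $\mathbf w_i$ whose violation is at most $\eta\|B_i\mathbf w_i\|_\infty$. In view of Lemma 2, we also want few possible results.

### 3.1 Disjoint Frames

We first rescale the items so that many disjoint groups of them provide well-conditioned coordinate systems. No labels are used in this step. We start with a crude barycentric spanner (cf. Awerbuch and Kleinberg, 2008).

**Lemma 3** *Let $S\subset\mathbb Q^d$ be finite. With $O(d^2)$ linear maximizations over $S$ and Gaussian elimination, one can find linearly independent $\mathbf s_1,\dots,\mathbf s_r\in S$ such that every element of $S$ equals $\sum_jc_j\mathbf s_j$ for some $\mathbf c$ with $\|\mathbf c\|_1\le2^d$.*

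**Proof** Given $\mathbf s_1,\dots,\mathbf s_{j-1}$, compute a basis of their orthogonal complement. Stop if every basis vector is orthogonal to $S$. Otherwise take one that is not, call it $\mathbf q_j$, and let $\mathbf s_j$ maximize $|\langle\mathbf q_j,\cdot\rangle|$ over $S$.

At termination every $\mathbf s\in S$ has an expansion $\sum_lc_l\mathbf s_l$. Taking the inner product with $\mathbf q_j$ gives $|c_j|\le1+\sum_{l>j}|c_l|$. Therefore $|c_j|\le2^{r-j}$. ■

For a linear map $T$ with $T\mathbf v\ne0$, write $\mathbf f_{\mathbf v}=T\mathbf v/\|T\mathbf v\|_2$. We use Theorem 1.5 of Diakonikolas et al. (2023) with accuracy $1/2$. Given a finite set $X$ of nonzero vectors in dimension $d$, their randomized strongly polynomial algorithm returns, with high probability, one of the following:

- an invertible $T$ with $\sum_{\mathbf v\in X}\mathbf f_{\mathbf v}\mathbf f_{\mathbf v}^\top\succeq\frac{|X|}{2d}\mathrm{Id}$;
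- a proper subspace $U$ with $|X\cap U|>|X|\dim(U)/d$.

**Proposition 4** *Given a finite multiset $X$ of nonzero vectors in $\mathbb Q^d$, one can find in strongly polynomial time a subspace $U$ of dimension $r\ge1$ and a linear bijection $T:U\to\mathbb R^r$ with*
$$\sum_{\mathbf v\in X\cap U}\mathbf f_{\mathbf v}\mathbf f_{\mathbf v}^\top\succeq\frac{|X|}{2d}\,\mathrm{Id}.$$

**Proof** Repeated vectors can be made distinct by positive rescaling, which does not change $\mathbf f_{\mathbf v}$. Both outcomes of the cited algorithm can be checked exactly, since $\mathbf f_{\mathbf v}\mathbf f_{\mathbf v}^\top$ is rational. We repeat it until the check succeeds.

If it returns a subspace, recurse on the vectors in that subspace. Represent them by a minimal subset of the original coordinates that is injective on their span. The ratio of the number of vectors to the dimension does not decrease, and there are at most $d$ recursive steps. ■

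Set
$$N_0=32d\lceil\log_2(2dN)\rceil,\qquad K_0=m(1+4dm+m)^m,\qquad K=2^d\,dN K_0^2 .$$

**Lemma 5** *Let $|I|\ge N_0$ and $g=\lfloor|I|/N_0\rfloor$. In strongly polynomial time one can find disjoint nonempty sets $J_1,\dots,J_g\subseteq I$, and for each $i$ in their union $J$ a scalar $\sigma_i>0$ and a vector $\mathbf u_i=\sigma_iB_i^\top\mathbf c_i$ with $\|\mathbf c_i\|_1=1$, such that for every $a$:*

1. *the vectors $(\mathbf u_j)_{j\in J_a}$ are linearly independent;*
2. *for every $i\in J$, each row of $\sigma_iB_i$ is a linear combination of these vectors, with coefficients of $\ell_1$-norm at most $K$.*

**Proof** Consider the vector polynomial $\mathbf v_i(t)=B_i^\top(1,t,t^2,\dots)^\top$, whose coefficients are the rows of $B_i$. It is nonzero and has degree less than $m$. We can therefore choose $4dm$ values of $t$ in $\{1,\dots,4dm+m\}$ at which it does not vanish. Call the resulting vectors the *probes* of item $i$.

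Apply Proposition 4 to all probes. The probes in $U$ satisfy $\sum\mathbf f\mathbf f^\top\succeq2m|I|\,\mathrm{Id}$. For each item, discard the $m$ probes in $U$ with the smallest $\|T\mathbf v\|_\infty$, or all of them if it has fewer. Call the remaining probes in $U$ *survivors*. Since $\mathbf f\mathbf f^\top\preceq\mathrm{Id}$, the survivors satisfy $\sum\mathbf f\mathbf f^\top\succeq m|I|\,\mathrm{Id}$.

Let each item independently choose a uniformly random probe and a uniformly random group in $\{1,\dots,g\}$. The item joins that group if its probe is a survivor. Within one group, the expectation of $\sum\mathbf f\mathbf f^\top$ has least eigenvalue
$$\mu\ge\frac{m|I|}{4dmg}\ge\frac{N_0}{4d}\ge8\ln(2dN).$$

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For independent positive semidefinite $r\times r$ matrices of norm at most one, whose expected sum has least eigenvalue $\mu$, the least eigenvalue of the sum is at most $\mu/2$ with probability at most $re^{-\mu/8}$. Here that probability is at most $1/(2N)$. So with probability at least $1/2$, every group satisfies
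$$\sum\mathbf f\mathbf f^\top\succeq\mathrm{Id}. \tag{5}$$
We repeat the choices until (5) holds for all groups.

Suppose item $i$ has joined a group with probe $\mathbf v=\mathbf v_i(t)$. Put $\sigma_i=1/\|T\mathbf v\|_\infty$, and let $\mathbf c_i$ be $(1,t,t^2,\dots)$ divided by its $\ell_1$-norm. That norm is at most $K_0$, so
$$\mathbf f_{\mathbf v}=\beta_iT\mathbf u_i\qquad\text{with }0<\beta_i\le K_0 .$$

The item also has $m$ discarded probes. At their $m$ integer nodes, $\sigma_i\mathbf v_i(\cdot)$ lies in $U$, and its image under $T$ has maximum norm at most one. The Lagrange basis polynomials for these nodes have coefficients of magnitude at most $(1+4dm+m)^{m-1}$. By interpolation, each row $\mathbf b$ of $\sigma_iB_i$ lies in $U$ and has $\|T\mathbf b\|_\infty\le K_0$.

By (5), in any group we can write $T\mathbf b=\sum_j\alpha_j\mathbf f_j$ with $\|\boldsymbol\alpha\|_2\le\|T\mathbf b\|_2\le\sqrt d\,K_0$. Thus $\mathbf b=\sum_j\alpha_j\beta_j\mathbf u_j$, with coefficients of $\ell_1$-norm at most $\sqrt{dN}\,K_0^2$. Finally, apply Lemma 3 to the vectors $\mathbf u_j$ of group $a$, and let $J_a$ index those selected. This costs a further factor of at most $2^d$. ■

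We call the sets $J_a$ *frames*. Define a seminorm and, for each frame, a coordinate map:
$$\|\mathbf w\|_J=\max_{i\in J}\|\sigma_iB_i\mathbf w\|_\infty,\qquad \omega^a(\mathbf w)=(\langle\mathbf u_j,\mathbf w\rangle)_{j\in J_a}.$$
Lemma 5 gives
$$\|\omega^a(\mathbf w)\|_\infty\le\|\mathbf w\|_J\le K\|\omega^a(\mathbf w)\|_\infty . \tag{6}$$

Let $G_a$ be a linear right inverse of $\omega^a$, computed by a fixed rule. The labels enter only through
$$V(\mathbf w)=\max\Big(\{0\}\cup\{\sigma_iV_i(\mathbf w):i\in J\cap\mathcal L\}\Big).$$
This function is convex and positively homogeneous. By (4), it is $D$-Lipschitz for $\|\cdot\|_J$.

### 3.2 Algorithm

Put
$$\Gamma=\frac{3DK^2}{\eta},\qquad \delta=\frac{\Gamma^{-d}}3,\qquad h=\frac{\delta}{DK}.$$
Note that $1/h$ is an integer.

For a nonempty set $Z\subseteq J_a$, consider the cube of vectors $\omega\in[-1,1]^{J_a}$ that vanish outside $Z$. It has $2|Z|$ facets, each obtained by fixing one coordinate in $Z$ to $\pm1$. On each facet, the function
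$$V(G_a\omega)+\frac\delta d\|\omega\|_2^2 \tag{7}$$
has a unique minimizer.

The subroutine $\mathrm{Solve}(a,Z)$ finds, on each facet, a point whose coordinates are multiples of $h$ and which lies within $h$ of that minimizer in maximum norm. It evaluates $V(G_a\omega)$ at these points to accuracy $\delta/2$, and returns $G_a\omega$ for the best one.

The algorithm proceeds in *phases*, one for each pass through its outer loop. A phase reduces the number of free coordinates until every frame confirms that the solution is large on at least that many items. A solution with $k$ free coordinates then serves at least $gk$ items.

---

**Algorithm 1** Covering implicit constraint systems.

1. Input: $B_i$ for $i\in I$; $V_i$ for $i\in I\cap\mathcal L$; $D$; $\eta$
2. **while** $|I|\ge N_0$ **do**
3. &emsp; compute frames $J_1,\dots,J_g$ for $I$ by Lemma 5 &emsp; */\* no labels used \*/*
4. &emsp; $a\leftarrow1$, $Z\leftarrow J_1$, $\ell\leftarrow0$
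5. &emsp; $\hat{\mathbf w}\leftarrow\mathrm{Solve}(a,Z)$
6. &emsp; $Z_b\leftarrow\{j\in J_b:|\langle\mathbf u_j,\hat{\mathbf w}\rangle|\ge\Gamma^{\ell-d}/\eta\}$ for $b=1,\dots,g$
7. &emsp; **if** $|Z_b|<|Z|$ for some $b$ **then** &emsp; */\* move to a sparser frame \*/*
8. &emsp;&emsp; $a\leftarrow b$, $Z\leftarrow Z_b$, $\ell\leftarrow\ell+1$, and go to step 5
9. &emsp; *serve* each $i\in\bigcup_bZ_b$: set $\mathbf w_i\leftarrow\hat{\mathbf w}$ and remove $i$ from $I$
10. **end while**
11. abandon the items left in $I$

---

### 3.3 Correctness, Complexity and Number of Results

**Lemma 6** *$\mathrm{Solve}(a,Z)$ is strongly polynomial in $N,d,m$ and $\log(D/\eta)$. Its output satisfies $\|\hat{\mathbf w}\|_J\ge1$ and*
$$V(\hat{\mathbf w})\le\Gamma^{-d}+\min\{V(G_a\omega):\ \|\omega\|_\infty=1,\ \omega\text{ vanishes outside }Z\}.$$

**Proof** By (6), the map $\omega\mapsto V(G_a\omega)$ is $DK$-Lipschitz in maximum norm, and it vanishes at zero. Its values at points of polynomial bit length can therefore be rounded to polynomially many bits, whatever the entries of the $B_i$.

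A convex function given by an approximate evaluation oracle can be minimized over a cube to accuracy $\varepsilon$ in time polynomial in the dimension, $\log(1/\varepsilon)$, and the logarithm of a bound on its values and Lipschitz constant (Grötschel et al., 1988, Theorem 4.3.13). Apply this to (7) on each facet, with $\varepsilon=\delta h^2/(4d)$. Strong convexity places the answer within $h/2$ of the minimizer, and rounding to the grid adds at most $h/2$. All the logarithms involved are polynomial in the stated parameters.

The quadratic term in (7) costs at most $\delta$. Moving to the grid point costs at most $DKh=\delta$, and the comparison between facets costs at most $\delta$. The total is $3\delta=\Gamma^{-d}$. Finally, $\|\omega^a(\hat{\mathbf w})\|_\infty=1$, so (6) gives $\|\hat{\mathbf w}\|_J\ge1$. ■

**Proposition 7** *Algorithm 1 is strongly polynomial in $N,d,m$ and $\log(D/\eta)$. It abandons fewer than $N_0$ items, and every served item has $B_i\mathbf w_i\ne0$. If moreover $V_i(\mathbf w^*)\le0$ for all $i\in I\cap\mathcal L$, then every served $i\in\mathcal L$ satisfies*
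$$V_i(\mathbf w_i)\le\eta\|B_i\mathbf w_i\|_\infty\qquad\text{or}\qquad B_i\mathbf w^*=0. \tag{8}$$

**Proof** Write $\delta_\ell=\Gamma^{\ell-d}$ and $\tau_\ell=\delta_\ell/\eta$. If $\ell\le d-1$, then $\tau_\ell\le1/(\Gamma\eta)\le1/K$. Lemma 6 and (6) give $\|\omega^b(\hat{\mathbf w})\|_\infty\ge1/K$ for every $b$, so every $Z_b$ is nonempty.

Since $|Z|$ starts at no more than $d$ and decreases in step 8, induction gives $1\le|Z|\le d-\ell$ throughout. Each phase therefore calls $\mathrm{Solve}$ at most $d$ times and serves at least one item. Each phase starts from the original matrices, so bit lengths do not accumulate. A served item has
$$\|\sigma_iB_i\hat{\mathbf w}\|_\infty\ge|\langle\mathbf u_i,\hat{\mathbf w}\rangle|\ge\tau_\ell>0. \tag{9}$$
This proves the claims that do not involve $\mathbf w^*$.

Now fix a phase. If $\|\mathbf w^*\|_J=0$, the second alternative in (8) holds on all of $J$. Otherwise, we show by induction that $V(\hat{\mathbf w})\le\delta_\ell$ after step 5.

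For $\ell=0$, scale $\mathbf w^*$ so that $\omega=\omega^1(\mathbf w^*)$ has maximum norm one. By (6), $\|G_1\omega-\mathbf w^*\|_J=0$, so $V(G_1\omega)=0$. Lemma 6 gives the claim.

Suppose step 8 moves to frame $b$. Obtain $\omega'$ from $\omega^b(\hat{\mathbf w})$ by setting the coordinates outside $Z_b$ to zero. Then $\|\omega'\|_\infty\ge1/K$, and (6) gives $\|G_b\omega'-\hat{\mathbf w}\|_J\le K\tau_\ell$. Hence
$$V\big(G_b\omega'/\|\omega'\|_\infty\big)\le K(\delta_\ell+DK\tau_\ell).$$
By Lemma 6, the next solution has violation at most
$$\delta_0+K\delta_\ell+DK^2\delta_\ell/\eta\le\Gamma\delta_\ell=\delta_{\ell+1}.$$

At the end of the phase, a served $i\in\mathcal L$ has $\sigma_iV_i(\hat{\mathbf w})\le\delta_\ell=\eta\tau_\ell$. Combining this with (9) gives (8). ■

The precision $h$ can be exponentially small, so writing down the solutions would take many bits. The next bound does not depend on this precision, nor on $m$ or $D$.

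**Proposition 8** *Fix $B_i$ and $V_i$ for all items, and fix the coins used in each phase. As $\mathcal L$ varies, Algorithm 1 produces at most $H$ distinct assignments $(\mathbf w_i)$, where*
$$\log_2H\le2N_0(1+\ln N)\log_2(24N^3).$$
*For $d\le N$, this is $O(d\log^3N)$.*

**Proof** We may assume $N\ge N_0\ge d$, since otherwise no phase runs. At the start of a phase, the remaining set $I$ determines the frames. We count the possible outcomes of a phase that ends with $|Z|=k$.

The final vector comes from a grid point near the minimizer $\omega^\circ$ of (7) on some facet. We claim that $\omega^\circ$ is unchanged when $J\cap\mathcal L$ is replaced by a suitable subset of at most $k$ items. This is clear if $J\cap\mathcal L$ is empty. Otherwise, (7) is the maximum over $i\in J\cap\mathcal L$ of the strictly convex functions
$$\psi_i(\omega)=\max\{0,\sigma_iV_i(G_a\omega)\}+\frac\delta d\|\omega\|_2^2 .$$
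Let $\psi^\circ$ be the optimal value. The convex subsets $\{\psi_i<\psi^\circ\}$ of the facet have empty intersection. The facet has dimension $k-1$, so by Helly's theorem at most $k$ of them already have empty intersection. The maximum of the corresponding functions has minimum $\psi^\circ$, attained uniquely at $\omega^\circ$. This proves the claim.

The outcome of the phase is therefore determined by the following data.

| Datum | Number of choices |
|---|---|
| the final set $Z$, which determines $a$ | at most $N^k$ |
| the final value of $\ell$ | at most $d\le N$ |
| the facet | $2k\le2^k$ |
| the subset given by Helly's theorem | at most $(N+1)^k\le(2N)^k$ |
| the grid point within $h$ of $\omega^\circ$ | at most $3^k$ |

The product is at most $(12N^3)^k$.

Let phase $t$ start with $n_t$ items and end with $|Z|=k_t$. It serves at least $\lfloor n_t/N_0\rfloor k_t\ge n_tk_t/(2N_0)$ items. Consequently
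$$\sum_tk_t\le2N_0\sum_t\frac{n_t-n_{t+1}}{n_t}\le2N_0\sum_{j=1}^N\frac1j\le2N_0(1+\ln N)=:\kappa .$$
There are at most $2^\kappa$ sequences of positive integers with sum at most $\kappa$. Each allows at most $(12N^3)^\kappa$ sequences of outcomes. Thus $H\le(24N^3)^\kappa$. ■

### 3.4 Risk Bounds

Given $n$ training examples, let $N$ be the largest even number not exceeding $n+1$. We assume $d\le N$, since the bounds below are otherwise trivial. Under a relative margin, one run of Algorithm 1 suffices.

**Theorem 9** *Suppose some $\mathbf w^*$ has relative margin $\rho$. Given $\rho$ and a weight decoder, there is a learner, strongly polynomial in $n$, $d$ and $\log(1/\rho)$, that predicts a wrong output with probability $O(d\log^3n/n)$.*

**Proof** Decrease $\rho$ by a factor of at most two so that $1/\rho$ is an integer. For each input in the pool, let $\mathbf y_i^0$ be the decoder's answer for $\mathbf w=0$. Apply Lemma 3 to the differences $\Psi(\mathbf x_i,\mathbf y)-\Psi(\mathbf x_i,\mathbf y_i^0)$, and let the selected vectors be the rows of $B_i$. This uses no labels.

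If there are no rows, all outputs have the same score. Then (3) forces $\mathcal W_i=\emptyset$, and we predict $\mathbf y_i^0$. For the other examples,
$$\|B_i\mathbf w\|_\infty\le\operatorname{osc}(\mathbf x_i;\mathbf w)\le2^{d+1}\|B_i\mathbf w\|_\infty . \tag{10}$$

Put $V_i=0$ if $\mathcal W_i$ is empty. Otherwise put
$$V_i(\mathbf w)=\max_{\mathbf y\in\mathcal W_i}\big[F(\mathbf x_i,\mathbf y;\mathbf w)-F(\mathbf x_i,\mathbf y_i;\mathbf w)\big]+\rho\|B_i\mathbf w\|_\infty .$$
This function is convex and positively homogeneous, and one decoder call evaluates it. By (10), it satisfies (4) with $D=2^{d+1}+1$. By (3) and (10), $V_i(\mathbf w^*)\le0$.

Run Algorithm 1 with $m=d$ and $\eta=\rho/2$, and decode each served input with its vector $\mathbf w_i$. Consider a served $i\in\mathcal L$ with $\mathcal W_i\ne\emptyset$. Conditions (3) and (10) imply $B_i\mathbf w^*\neq0$. By (8), every wrong output then scores below $\mathbf y_i$ by at least $(\rho/2)\|B_i\mathbf w_i\|_\infty>0$, so the prediction is not wrong. Lemma 2 and Propositions 7 and 8 finish the proof. ■

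The rate is optimal up to logarithmic factors. Halfspaces are a special case with $\rho=1/2$, and for $n\ge d$ they force error $\Omega(d/n)$ (Haussler et al., 1994).

Without a margin, a small violation no longer identifies the label. With integer parts, it still identifies a proper face containing the label. The next lemma follows the rounding argument of Frank and Tardos (1987).

**Lemma 10** *Let $D$ be a positive integer, $Q=2^{m^2}(4D)^m$ and $\eta=1/(4Q)$. Given a nonzero vector $\boldsymbol\theta$ with at most $m$ coordinates, one can compute, in time strongly polynomial in $m$ and $\log D$, a nonzero integer vector $\mathbf p$ with $\|\mathbf p\|_\infty\le Q+1$ such that every integer vector $\mathbf z$ with $\|\mathbf z\|_1\le D$ satisfies*
$$\langle\boldsymbol\theta,\mathbf z\rangle\le\eta\|\boldsymbol\theta\|_\infty\ \Longrightarrow\ \langle\mathbf p,\mathbf z\rangle\le0 .$$

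**Proof** Normalize so that $\|\boldsymbol\theta\|_\infty=1$, and round $\boldsymbol\theta$ to a vector $\boldsymbol\alpha$ of multiples of $\eta/D$.

Given $\boldsymbol\alpha\in\mathbb Q^s$ and $0<\varepsilon<1$, the algorithm of Lenstra et al. (1982, Proposition 1.39) finds in polynomial time an integer vector $\mathbf p$ and an integer $q$ with $\|q\boldsymbol\alpha-\mathbf p\|_\infty\le\varepsilon$ and $1\le q\le2^{s(s+1)/4}\varepsilon^{-s}$. Take $\varepsilon=1/(4D)$. Then $q\le Q$, and
$$\|q\boldsymbol\theta-\mathbf p\|_\infty\le\frac1{4D}+\frac{Q\eta}D=\frac1{2D}.$$
Since $\|q\boldsymbol\theta\|_\infty=q\ge1$, the vector $\mathbf p$ is nonzero and satisfies the stated size bound. If $\langle\boldsymbol\theta,\mathbf z\rangle\le\eta$, then the integer $\langle\mathbf p,\mathbf z\rangle$ is at most $Q\eta+1/2<1$. ■

We can now prove the main result.

**Theorem 11** *Suppose the feature map has the form (1) and the labels satisfy (2). Given a part decoder, there is a learner, strongly polynomial in $n,d,m$ and $\log M$, whose prediction fails to maximize $F(\mathbf x,\cdot\,;\mathbf w^*)$ with probability*
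$$O\!\left(\frac{dm\log^3n}{n}\right).$$
*Every vector passed to the decoder has bit length polynomial in $n,d,m$ and $\log M$.*

**Proof** We describe a pool procedure that runs for $m$ rounds.

*Candidate sets.* Each example keeps a list of integer vectors $\mathbf p_1,\dots,\mathbf p_s$, initially empty. Its candidate set $C_i$ consists of the outputs that maximize $(\langle\mathbf p_1,\phi\rangle,\dots,\langle\mathbf p_s,\phi\rangle)$ lexicographically.

To maximize a further integer vector $\mathbf q$ over $C_i$, call the decoder on $\mathbf q+\sum_jb^{s+1-j}\mathbf p_j$, where
$$b=1+2M\max\{\|\mathbf q\|_1,\|\mathbf p_1\|_1,\dots,\|\mathbf p_s\|_1\}.$$
Under each of these vectors, score differences are integers of magnitude less than $b$. So the combination enforces the lexicographic order. Membership in $C_i$ can be tested by comparing scores with those of a known member.

*One round.* For each example still under consideration, use Lemma 3 to find the affine hull of $\phi(\mathbf x_i,C_i)$. Let $m_i$ be its dimension. Choose a projection $\pi_i$ onto $m_i$ coordinates that is injective on this hull, and write $\mathbf z_i(\mathbf y)=\pi_i\phi(\mathbf x_i,\mathbf y)$. Gaussian elimination gives an $m_i\times d$ matrix $B_i$ with
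$$\Psi(\mathbf x_i,\mathbf y)-\Psi(\mathbf x_i,\mathbf y')=B_i^\top\big(\mathbf z_i(\mathbf y)-\mathbf z_i(\mathbf y')\big)\qquad(\mathbf y,\mathbf y'\in C_i). \tag{11}$$

If $m_i=0$ or $B_i=0$, the example is *finished*, and we predict the member of $C_i$ returned for $\mathbf q=0$. For the other examples, put $V_i=0$ if $\mathbf y_i\notin C_i$, and otherwise
$$V_i(\mathbf w)=\max_{\mathbf y\in C_i}\big\langle B_i\mathbf w,\ \mathbf z_i(\mathbf y)-\mathbf z_i(\mathbf y_i)\big\rangle .$$
Condition (4) holds with $D=2mM$. Conditions (2) and (11) give $V_i(\mathbf w^*)=0$. When $B_i\mathbf w\ne0$, we evaluate $V_i(\mathbf w)$ to the required accuracy by rounding $B_i\mathbf w/\|B_i\mathbf w\|_\infty$ and maximizing once over $C_i$.

Run Algorithm 1 with the tolerance $\eta$ of Lemma 10. Examples that it abandons take no further part. For each served example, apply Lemma 10 to $B_i\mathbf w_i$, and append $\pi_i^\top\mathbf p$ to its list.

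*Termination.* The points $\mathbf z_i(C_i)$ affinely span $\mathbb R^{m_i}$, and $\mathbf p\neq0$. Each round therefore lowers $m_i$ for every served example. After $m$ rounds, every remaining example has $m_i=0$ and is finished in the same way. At most $mN_0$ examples are abandoned.

Each list has at most $m$ vectors, with entries of magnitude at most $Q+1$. Every round recomputes its matrices from these lists and the original data. Together with Lemma 6 and Proposition 7, this proves the claims about running time and bit length.

*Correctness on $\mathcal L$.* We maintain the following invariant for labeled examples: either $\mathbf y_i\in C_i$, or every member of $C_i$ is optimal for $\mathbf w^*$. The second alternative persists when $C_i$ shrinks.

Suppose the first alternative holds and the example is served, so that (8) applies. If $V_i(\mathbf w_i)\le\eta\|B_i\mathbf w_i\|_\infty$, then Lemma 10 shows that $\mathbf y_i$ maximizes the appended vector over $C_i$, and so it remains a candidate. If instead $B_i\mathbf w^*=0$, then (11) shows that all members of $C_i$ tie with $\mathbf y_i$ and are optimal.

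When an example is finished, all its candidates have the same feature vector. By the invariant, its prediction is optimal.

*Number of results.* Fix the pool with all its labels, and fix the coins. The lists and the abandoned set at the start of a round determine the items of that round and all their $B_i$ and $V_i$. By Proposition 8, each such state has at most $H$ successors. The procedure therefore has at most $H^m$ results.

Lemma 2 now bounds the error by $2(mN_0+m\log_2H+2)/N=O(dm\log^3n/n)$. ■

The running times above do not rely on separability. Drawing small samples until one is clean, as in Kearns and Li (1993), therefore gives guarantees for noisy data.

**Corollary 12** *Let $0<\nu\le1/2$ and $0<\beta\le1/2$ be given.*

*(a) Let $\triangle$ be a loss with values in $[0,1]$, and suppose the weight decoder can maximize over the sets $\{\mathbf y':\triangle(\mathbf y,\mathbf y')>t\}$. Suppose some $\mathbf w^*$ satisfies*
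$$\mathbb E\max\big\{\triangle(\mathbf y,\mathbf y'):\ F(\mathbf x,\mathbf y;\mathbf w^*)-F(\mathbf x,\mathbf y';\mathbf w^*)\le\rho\operatorname{osc}(\mathbf x;\mathbf w^*)\big\}\le\nu .$$
*Then one can learn a randomized predictor with $\triangle$-risk $O(d\nu\log^3(1/\nu))$.*

*(b) Assume (1) and a part decoder. Suppose the label is the unique maximizer for some $\mathbf w^*$ with probability at least $1-\nu$. Then one can learn a randomized predictor with zero-one risk $O(dm\nu\log^3(1/\nu))$.*

*Both learners succeed with probability at least $1-\beta$. Their cost is as in Theorems 9 and 11, with $n$ replaced by $\nu^{-1}\log(1/\beta)$.*

**Proof** Put $n=\lceil1/\nu\rceil$. In case (a), give each example an independent threshold $t$, uniform on $\{1/n,2/n,\dots,1\}$, and let $\mathcal W=\{\mathbf y':\triangle(\mathbf y,\mathbf y')>t\}$. Call the example *clean* if it satisfies (3). The $\triangle$-risk of a predictor exceeds its probability of landing in $\mathcal W$ by at most $1/n\le\nu$. In case (b), call an example clean if its label is the unique maximizer.

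In both cases an example is clean with probability at least $1-\nu$. A sample of size $n$ is entirely clean with probability at least $(1-\nu)^{1+1/\nu}\ge1/8$. Apply Theorem 9 or 11 to the distribution of clean examples, followed by Markov's inequality. With probability at least $1/16$, the resulting predictor has risk at most $2\nu$ plus twice the bound of that theorem.

Repeat this $O(\log(1/\beta))$ times, and select the predictor with the least loss on $O(\nu^{-1}\log(1/\beta))$ fresh examples. By the multiplicative Chernoff bound, with the required probability each empirical risk differs from the true risk by at most $\nu$ plus half the true risk. Selection then costs at most a factor of three and an additive $4\nu$. ■

## 4. Specific Output Spaces

To apply Theorem 11, one only has to name the parts and supply a decoder. The bound on feature differences that Tsochantaridis et al. (2005) establish for each application is no longer needed.

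### 4.1 Label Sequences and Parse Trees

#### 4.1.1 MODELING

For sequences of length $T$ over a label set $\Sigma$, let $\phi$ contain an indicator for each position and label, and a count for each pair of adjacent labels. Then $m=T|\Sigma|+|\Sigma|^2$ and $M=T$. For a grammar with $G$ rules in Chomsky normal form, use an indicator for each rule, span and split point. Then $m=O(GT^3)$ and $M=1$. The features of a part may depend on the whole input in any way.

#### 4.1.2 ALGORITHMS

The Viterbi and CKY algorithms are part decoders, and can be used without modification. These two models also have compact linear programs, so strongly polynomial linear programming offers a second route for them.

### 4.2 Cuts with a Parity Constraint

The next example has an efficient decoder but no compact linear program for optimality.

#### 4.2.1 MODELING

The input is a graph with an even number of vertices and a feature vector $\mathbf a_e$ on each edge. The unknown costs $\langle\mathbf w^*,\mathbf a_e\rangle$ are nonnegative. The label is a cheapest cut whose two sides have odd size.

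The cost vectors for which a given cut is optimal form the dual of a radial cone of the odd-cut polyhedron. Walter and Weltge (2019) show that these cones do not in general have extended formulations of subexponential size.

Let an output consist of an odd cut together with an edge set $S$ containing it. Let $\phi$ be the indicator vector of $S$, and let the columns of $A(\mathbf x)$ be the vectors $-\mathbf a_e$. Because costs are nonnegative, a cheapest cut paired with its own edge set is an optimal output. For the same reason, the cut in any optimal output is a cheapest one.

#### 4.2.2 ALGORITHMS

Given $\mathbf p$, find a minimum odd cut for the costs $\max\{-p_e,0\}$ (Padberg and Rao, 1982), and add every edge with $p_e>0$. This is a polynomial-time part decoder. Theorem 11 applies with $M=1$ and $m$ the number of edges.

## 5. A Lower Bound for General Feature Maps

We now show that the margin in Theorem 9 and the parts in Theorem 11 cannot both be dropped. In this section the learner is a black-box one. It can inspect or predict an output for $\mathbf x$ only after seeing it as a label of $\mathbf x$ or receiving it from the decoder at $\mathbf x$. The decoder returns the two best outputs for a given $\mathbf w$.

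**Theorem 13** *For every integer $L\ge1$, there is a distribution over problems with zero-one loss, $d=2$, $|\mathcal Y(\mathbf x)|=4L+5$ and relative margin $\rho=(30L)^{-L}/4$ on which every learner making at most $L$ decoder calls errs with probability at least $1/2$. This holds for every sample size and any amount of computation.*

**Proof** Let $I_0=[0,1]$. For $j=1,\dots,L$, divide $I_{j-1}$ into $6L$ equal intervals and choose $I_j$ uniformly among them. Let $c_j$ be the center of $I_j$, and let $r_j=(6L)^{-j}/2$ be its half-length.

Inputs are identifiers drawn from a non-atomic distribution, so the test input is almost surely new. Every input has its own outputs, with the same features for all inputs. The correct output has feature vector zero. For each *level* $j=0,\dots,L$ and each sign, there are two identical decoys with score
$$5^{-j}\big(\pm(w_2-c_jw_1)-2r_jw_1\big).$$
The decoder breaks ties by a fixed order that puts lower levels first, keeps identical decoys adjacent, and puts the correct output last.

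Take $\mathbf w^*=(1,c_L)$. Since $|c_L-c_j|\le r_j$, the scores at level $j$ lie between $-3\cdot5^{-j}r_j$ and $-5^{-j}r_j$. The ratio of the smallest gap to the oscillation is at least $(30L)^{-L}/3>\rho$.

Call a query $\mathbf w$ *$j$-far* if $w_1\le0$ or $|w_2/w_1-c_j|\ge3r_j$. We claim that the answer to a $j$-far query is a pair of decoys of level at most $j$, and is therefore determined by $I_0,\dots,I_j$.

If $w_1\le0$, the best score at level zero is $|w_2-w_1/2|+|w_1|\ge0$. Every deeper score is at most $3/10$ of this value.

If $w_1>0$, scale the query to $(1,t)$. The best score at level $j$ is at least $5^{-j}|t-c_j|/3>0$. At a level $l>j$, every score is at most
$$5^{-l}|t-c_l|\le5^{-j-1}\cdot\tfrac43|t-c_j|,$$
which is smaller. This proves the claim.

The training labels have zero features and reveal nothing about the intervals. Suppose that for each $i<j$ the $i$-th query was $i$-far. Then the $j$-th query depends only on the identifiers, the learner's coins and $I_0,\dots,I_{j-1}$. The $6L$ possible values of $c_j$ are spaced $2r_j$ apart, so at most three of them make this query fail to be $j$-far.

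By a union bound, with probability at least $1-3L/(6L)=1/2$ every query is far in this sense. On that event the decoder never returns the correct output of the test input. ■

Thus $\Omega\big(\log(1/\rho)/\log\log(1/\rho)\big)$ calls are necessary in the setting of Theorem 9. With no margin at all, the number of calls must grow linearly with the number of outputs.

## 6. Conclusions

For structured outputs with integer parts, a polynomial-time decoder is enough for strongly polynomial learning. Neither the margin nor the size or bit length of the features affects the number of operations or the error bound. Without parts, a single invariant quantity remains, the logarithm of the relative margin, and it cannot be removed.

Two questions are left open. The first is whether the factor $m$ in the error bound of Theorem 11 can be avoided. The second is whether a single separating weight vector, or the exact support vector solution, can be found in strongly polynomial time from a part decoder alone.
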